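\documentclass[12pt,oneside,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\dif}{\mathrm{d}}
\newcommand{\mE}{\mathbb{E}}
\newcommand{\mP}{\mathbb{P}}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\mW}{\mathbb{W}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}

\begin{document}
\allowdisplaybreaks

\title[Strong consistency for path-dependent MVSDEs]{Strong consistency for path-dependent McKean-Vlasov stochastic differential equations: a correction and a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This note is about the theorem of Liu and Qiao on the strong consistency of the maximum likelihood estimator for path-dependent McKean-Vlasov equations. That theorem is false as stated, and we give a short proof of a corrected form. First, we obtain their well-posedness theorem, with its hypotheses unchanged, from one sequence of nested sets. Second, we derive consistency from the parallelogram law and Doob's maximal inequality, without a time change or a law of large numbers. Local maximizers are consistent when the information diverges. For drifts Lipschitz in the parameter, the global maximizer is consistent when the information outgrows a logarithm. Third, we bound the error of the particle scheme by one direct comparison. Finally, examples show that neither the divergence nor the logarithm can be dispensed with.
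\end{abstract}

\maketitle

\section{Introduction}

In a McKean-Vlasov stochastic differential equation (MVSDE), the law of the solution enters the coefficients. Such equations go back to McKean \cite{mckean}. Their drift parameters have been estimated by maximum likelihood in Wen et al. \cite{wen}, and by least squares in Ren and Wu \cite{rw}. Liu and Qiao \cite{lq} treated the path-dependent equation
\begin{equation}\label{eq}
\dif X_t=b(\theta,X_{t\wedge\cdot},\mu_t)\,\dif t+\sigma(X_{t\wedge\cdot},\mu_t)\,\dif W_t,\qquad X_0=\xi,
\end{equation}
where $\mu_t$ is the law of $X_t$. Their main result, \cite[Theorem 3.1]{lq}, says that under the assumptions $(\mathbf H_1)$--$(\mathbf H_3)$ recalled below, the maximum likelihood estimator $\theta_T$ tends almost surely to the true value $\theta_0$.

We do not prove this statement as printed, because it is false. The argument in \cite{lq} takes for granted that a certain quadratic variation $I_T(\theta)$, the information, tends to infinity. Without this there may be no consistent estimator at all (Example \ref{ex1}). Moreover, the argument ends by maximizing over $[\theta_0-\delta,\theta_0+\delta]$, so it concerns local maximizers only. The global maximizer can be inconsistent even when the information diverges (Example \ref{ex2}).

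Theorem \ref{main} is the corrected statement. Part (i) is the conclusion that the argument of \cite{lq} reaches, under the hypotheses that it uses. Part (ii) is the announced conclusion $\theta_T\to\theta_0$, under a Lipschitz condition in $\theta$ and a growth condition of optimal order.

Let us compare with earlier proofs. The shortest ones known to us divide the log-likelihood by $I_T(\theta)$. They then use a time change and the strong law for Brownian motion \cite{lq}, or the strong law for local martingales \cite{bp,mishura}. For global maximizers in nonlinear models the strong law has to be made uniform in $\theta$; see Levanony, Shwartz and Zeitouni \cite{lsz} and, in discrete time, Lai \cite{lai} and Skouras \cite{sk}. We need no strong law. The square root of the likelihood is a positive local martingale times $e^{-I_T(\theta)/8}$, and part (i) follows at once. The same identity bounds the variation in $\theta$ of that local martingale, and this gives part (ii).

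The ingredients are classical. The identity is the Hellinger factorization, which originates with Kakutani \cite{kak}; see \cite[Chapter IV]{js}. Comparing the likelihood at $\theta_0$ and $\theta_0\pm\delta$ is the usual route to Cram\'er-type consistency. Controlling a likelihood field through Hellinger distances is the method of Ibragimov and Has'minskii \cite{ih}. The necessity of divergent information in regression is due to Wu \cite{wu}. Our logarithmic condition is the analogue of that of Lai and Wei \cite{lw} for linear regression, and \eqref{bound} below is close to the discrete-time confidence bound of Russo and Van Roy \cite{rvr}. Jacob \cite{jacob} states a discrete-time theorem with no growth condition. We do not use it, and Example \ref{ex2} shows that its continuous-time analogue fails.

Section \ref{sec2} reproves the well-posedness theorem of \cite{lq} at full strength. Section \ref{sec3} contains the consistency theorem. Section \ref{sec4} shortens the proof of the numerical error bound, and Section \ref{sec5} collects the counterexamples. Theorem numbers in \cite{lq} refer to the arXiv text.

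We write $C$ for a finite constant that need not be the same at each occurrence.

\section{The existence and uniqueness of solutions}\label{sec2}

Here we obtain existence and uniqueness for Eq.~\eqref{eq} in a single argument.

Fix $T>0$, let $C^d_T=C([0,T];\mR^d)$, and put $\|w\|_t=\sup_{s\le t}|w(s)|$. Write $\cP_2(\mR^d)$ for the probability measures with a finite second moment, $\mW_2$ for the quadratic Wasserstein distance, and $\|\mu\|_{\lambda^2}^2=\int(1+|x|)^2\mu(\dif x)$. On a complete filtered probability space, $W$ is an $m$-dimensional Brownian motion and $\xi$ is $\mathscr F_0$-measurable. The parameter lies in $\Theta\subset\mR^k$, and the Borel maps $b,\sigma$ take values in $\mR^d$ and $\mR^{d\times m}$. As in \cite{lq}, assume:

\begin{enumerate}
\item[$(\mathbf H_1)$] For a constant $K_1$ and all $\theta\in\Theta$, $w,v\in C_T^d$, $\mu,\nu\in\cP_2(\mR^d)$,
\begin{align*}
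&|b(\theta,w,\mu)-b(\theta,v,\nu)|^2+\|\sigma(w,\mu)-\sigma(v,\nu)\|^2\\
&\hspace{4cm}\le K_1\big(\kappa_1(\|w-v\|_T^2)+\kappa_2(\mW_2^2(\mu,\nu))\big),\\
&|b(\theta,w,\mu)|^2+\|\sigma(w,\mu)\|^2\le K_1\big(1+\|w\|_T^2+\|\mu\|_{\lambda^2}^2\big).
\end{align*}
The functions $\kappa_1,\kappa_2$ are continuous, concave, strictly increasing and zero at $0$, with $\int_{0^+}\dif x/(\kappa_1(x)+\kappa_2(x))=\infty$.
\end{enumerate}

The next result is \cite[Theorem 2.1]{lq}. We use the estimates of Yamada's successive approximation \cite{yamada}, but iterate a whole set, as is done in metric fixed point theory (cf. \cite{browder}). All limits are then monotone, and uniqueness needs no second estimate.

\begin{theorem}\label{wp}
If $(\mathbf H_1)$ holds and $\mE|\xi|^2<\infty$, then Eq.~\eqref{eq} has exactly one strong solution $X$, and $\mE\|X\|_T^2<\infty$.
\end{theorem}

\begin{proof}
Let $\cS$ be the Banach space of continuous adapted processes with $\mE\|X\|_T^2<\infty$. For $X\in\cS$ with marginal laws $\mu_s$, set
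\[
(\Phi X)_t=\xi+\int_0^tb(\theta,X_{s\wedge\cdot},\mu_s)\,\dif s+\int_0^t\sigma(X_{s\wedge\cdot},\mu_s)\,\dif W_s.
\]
Take $c=9(T+4)(K_1+1)$, $\rho=c(\kappa_1+\kappa_2)$ and any $a\ge1+3\mE|\xi|^2$. We have $\|\mu_s\|_{\lambda^2}^2\le2+2\mE|X_s|^2$, and the squared distance $\mW_2^2$ between the laws of $X_s$ and $Y_s$ is at most $\mE|X_s-Y_s|^2$. So the inequalities of Cauchy-Schwarz, Doob and Jensen give
\begin{align}
1+\mE\|\Phi X\|_t^2&\le a+c\int_0^t\big(1+\mE\|X\|_s^2\big)\dif s,\label{grow}\\
\mE\|\Phi X-\Phi Y\|_t^2&\le\int_0^t\rho\big(\mE\|X-Y\|_s^2\big)\dif s.\label{cont}
\end{align}
In particular $\Phi:\cS\to\cS$ is continuous. By \eqref{grow} it maps
\[
B_0=\{X\in\cS:\ 1+\mE\|X\|_t^2\le ae^{ct}\text{ for all }t\le T\}
\]
into itself. Hence the nonempty sets $B_n=\Phi^n(B_0)$ decrease, and the bounded nondecreasing functions $D_n(t)=\sup_{X,Y\in B_n}\mE\|X-Y\|_t^2$ decrease to a limit $D(t)$.

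By \eqref{cont}, $D_{n+1}(t)\le\int_0^t\rho(D_n(s))\dif s$. Thus for every $\varepsilon>0$,
\[
D(t)\le u(t):=\varepsilon+\int_0^t\rho(D(s))\,\dif s .
\]
Since $u'\le\rho(u)$ a.e., we get $\int_\varepsilon^{u(T)}\dif x/\rho(x)\le T$. As $u(T)\ge D(T)$ and $\int_{0^+}\dif x/\rho(x)=\infty$, letting $\varepsilon\to0$ forces $D(T)=0$.

So the nested closed sets $\overline{B_n}$ have diameters tending to zero, and they share exactly one point $X$. It is fixed by $\Phi$, because $\Phi(\overline{B_n})\subset\overline{B_{n+1}}$. Every fixed point in $B_0$ lies in all the $B_n$ and therefore equals $X$. As $a$ can be arbitrarily large, $\Phi$ has only one fixed point in $\cS$. Finally $X=\lim_n\Phi^n(0)$, so $X$ is an adapted functional of $(\xi,W)$.
\end{proof}

\begin{remark}
No solution is missed by working in $\cS$. Let $X$ be any solution. By concavity of $\kappa_1$, the coefficients at $(w,\mu_s)$ and at $(0,\mu_s)$ differ by at most $C(1+\|w\|_T)$. Since the integrals in \eqref{eq} exist, the deterministic functions $b(\theta,0,\mu_s)$ and $\sigma(0,\mu_s)$ belong to $L^1[0,T]$ and $L^2[0,T]$, respectively. With $\tau_R=\inf\{t:|X_t|\ge R\}$ we obtain $\mE\|X\|^2_{t\wedge\tau_R}\le C+C\int_0^t\mE\|X\|^2_{s\wedge\tau_R}\dif s$, where $C$ does not depend on $R$. The lemmas of Gronwall and Fatou give $X\in\cS$.
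\end{remark}

\section{The strong consistency of the maximum likelihood estimator}\label{sec3}

We now take $d=m=k=1$ and let the horizon grow. The coefficients are defined on stopped paths on $[0,\infty)$, $(\mathbf H_1)$ holds for every $T$, and $\mE|\xi|^2<\infty$. The other assumptions of \cite{lq} are:

\begin{enumerate}
\item[$(\mathbf H_2)$] $\sigma$ never vanishes, and $|b/\sigma|\le K_2$ for a constant $K_2$.
\item[$(\mathbf H_3)$] Each map $\theta\mapsto b(\theta,w,\mu)$ is continuous and one-to-one.
\end{enumerate}

Let $X$ be the solution for the true value $\theta_0$, with marginal laws $\mu_t$. Put
\[
\Gamma_t(\theta)=\frac{b(\theta,X_{t\wedge\cdot},\mu_t)-b(\theta_0,X_{t\wedge\cdot},\mu_t)}{\sigma(X_{t\wedge\cdot},\mu_t)},\qquad
I_T(\theta)=\int_0^T\Gamma_t(\theta)^2\,\dif t,
\]
and write $\cE_T(f)=\exp\{\int_0^Tf_t\,\dif W_t-\frac12\int_0^Tf_t^2\,\dif t\}$. The likelihood function and the estimator of \cite{lq} are
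\[
L_T(\theta)=\cE_T(\Gamma(\theta)),\qquad \theta_T\in\arg\max_{\theta\in\Theta}L_T(\theta).
\]
As in the formula used there, the flow $(\mu_t)$ stays at its true value when $\theta$ varies. Note that $L_T(\theta_0)=1$. We consider two further conditions:

\begin{enumerate}
\item[$(\mathbf H_4)$] For each $\theta\ne\theta_0$, $I_\infty(\theta)=\infty$ a.s.
\item[$(\mathbf H_5)$] $\Theta$ is a compact interval, and $|\Gamma_t(\theta)-\Gamma_t(\theta')|\le G_t|\theta-\theta'|$ for all $t,\theta,\theta'$, where $G$ is progressively measurable and $A_T:=\int_0^TG_t^2\,\dif t<\infty$ for all $T$.
\end{enumerate}

Condition $(\mathbf H_4)$ is used tacitly in \cite{lq}. The continuity of $L_T$ in $\theta$ is asserted there without proof, and we list it as a hypothesis in part (i). Under $(\mathbf H_5)$ it is automatic. Indeed, up to the time at which $A$ reaches a level $a$, the supremum of $|\int_0^t(\Gamma_s(\theta)-\Gamma_s(\theta'))\dif W_s|^2$ has mean at most $4a|\theta-\theta'|^2$. Kolmogorov's criterion then gives a version continuous in $(T,\theta)$, and we use that version.

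\begin{theorem}[Strong consistency]\label{main}
Assume $(\mathbf H_1)$--$(\mathbf H_3)$.

{\rm(i)} Under $(\mathbf H_4)$, $L_T(\theta)\to0$ a.s. as $T\to\infty$, for each $\theta\ne\theta_0$. If also $\theta_0$ is interior to $\Theta$ and the functions $L_T$ are continuous in $\theta$, then a.s. they have, for large $T$, local maximizers $\tilde\theta_T$ with $\tilde\theta_T\to\theta_0$.

{\rm(ii)} Under $(\mathbf H_5)$, there is an a.s. finite random variable $\zeta$ such that every global maximizer satisfies
\begin{equation}\label{bound}
I_T(\theta_T)\le\zeta+8\log(2+A_T),\qquad T\ge0.
\end{equation}
Consequently $\theta_T\to\theta_0$ a.s., provided that
\begin{equation}\label{log}
\frac{I_T(\theta)}{\log(2+A_T)}\to\infty\quad\text{a.s., for each }\theta\ne\theta_0.
\end{equation}
\end{theorem}

\begin{proof}
The parallelogram law gives
\begin{equation}\label{par}
\sqrt{\cE_T(f)\cE_T(g)}=\cE_T\Big(\frac{f+g}2\Big)\exp\Big\{-\frac18\int_0^T(f_t-g_t)^2\dif t\Big\}.
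\end{equation}
With $Z_T(\theta):=\cE_T(\Gamma(\theta)/2)$, the case $f=\Gamma(\theta)$, $g=0$ reads
\begin{equation}\label{key}
\sqrt{L_T(\theta)}=Z_T(\theta)\,e^{-I_T(\theta)/8}.
\end{equation}

{\bf Step 1.} We prove (i).

The positive local martingale $Z(\theta)$ is a.s. bounded, since $\mP(\sup_TZ_T(\theta)>a)\le1/a$. So $L_T(\theta)\to0$ by \eqref{key} and $(\mathbf H_4)$.

In particular, a.s. there are times $T_j\uparrow\infty$, defined for large $j$, such that $L_T(\theta_0\pm1/j)<1=L_T(\theta_0)$ for $T\ge T_j$. For $T_j\le T<T_{j+1}$, let $\tilde\theta_T$ maximize $L_T$ on $[\theta_0-1/j,\theta_0+1/j]$. It is not an endpoint, so it is a local maximizer.

{\bf Step 2.} Under $(\mathbf H_5)$, we bound $Z$ uniformly in $\theta$.

Fix $a\ge1$ and stop all processes at $\tau=\inf\{t:A_t\ge a\}$. We have $|\Gamma_t(\theta)|\le|\Theta|G_t$, where $|\Theta|$ is the length of $\Theta$. So by Novikov's criterion the stopped stochastic exponentials below are martingales of mean one. Apply \eqref{par} with $f=\Gamma(\theta)/2$ and $g=\Gamma(\theta')/2$:
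\[
\mE\big(\sqrt{Z_t(\theta)}-\sqrt{Z_t(\theta')}\big)^2\le2-2e^{-a(\theta-\theta')^2/32}\le\frac a{16}(\theta-\theta')^2.
\]
Since $\mE(\sqrt{Z_t(\theta)}+\sqrt{Z_t(\theta')})^2\le4$, the Cauchy-Schwarz inequality yields
\[
\mE|Z_t(\theta)-Z_t(\theta')|\le\tfrac12\sqrt a\,|\theta-\theta'|.
\]
Let $u_0<\dots<u_l$ be points of $\Theta$, one of which is $\theta_0$. As $Z_t(\theta_0)=1$,
\[
\max_jZ_t(u_j)\le1+\sum_{j=1}^l|Z_t(u_j)-Z_t(u_{j-1})|.
\]
The right side is a submartingale with mean at most $1+|\Theta|\sqrt a$, whatever the points are. Use Doob's maximal inequality and let the points increase to a dense set. For the unstopped processes this gives
\[
\mP\Big(\sup_{T:\,A_T<a}\ \sup_{\theta\in\Theta}Z_T(\theta)>a\Big)\le\frac{1+|\Theta|\sqrt a}{a}.
\]
These bounds are summable along $a=4^n$. By the Borel-Cantelli lemma there is a.s. an $n_0$ such that, for $n\ge n_0$, $A_T<4^n$ implies $\sup_\theta Z_T(\theta)\le4^n$. Taking the least such $n$, we get
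\begin{equation}\label{unif}
\sup_{\theta\in\Theta}Z_T(\theta)\le\max\{4^{n_0},4A_T\},\qquad T\ge0.
\end{equation}

{\bf Step 3.} We prove (ii).

Since $L_T(\theta_T)\ge1$, \eqref{key} gives $I_T(\theta_T)\le8\log Z_T(\theta_T)$, and \eqref{bound} follows from \eqref{unif}.

By $(\mathbf H_3)$, the function $\Gamma_t$ is monotone on the interval $\Theta$, and it vanishes at $\theta_0$. Hence $I_T(\theta)$ increases as $\theta$ moves away from $\theta_0$ on either side. If $\theta_T\ge\theta_0+1/j$, then $I_T(\theta_0+1/j)\le I_T(\theta_T)$. By \eqref{bound} and \eqref{log}, this a.s. fails for all large $T$. The same holds for $\theta_T\le\theta_0-1/j$. As $j$ is arbitrary, $\theta_T\to\theta_0$ a.s.
\end{proof}

\begin{remark}
Suppose that $\Theta$ is an interval and $b=b_0(w,\mu)+\varphi(\theta)b_1(w,\mu)$ with $\varphi$ monotone. Then Step 1 alone proves $\theta_T\to\theta_0$ a.s. under $(\mathbf H_4)$, whenever the maximizers exist. Indeed, $\log L_T$ is a concave function of $\varphi(\theta)$. So $\{L_T\ge1\}$ is an interval that contains $\theta_0$ and $\theta_T$, and it eventually excludes $\theta_0\pm1/j$.
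\end{remark}

\begin{remark}\label{nec}
When the coefficients do not depend on $\mu$, no estimator $\hat\theta_T$ can be consistent at all parameter values, even in probability, unless $(\mathbf H_4)$ holds. To see this, fix $\theta\ne\theta_0$ and put $F_T=\{|\hat\theta_T-\theta_0|<|\theta-\theta_0|/2\}$. By $(\mathbf H_2)$ and Girsanov's theorem, $X$ solves the equation with parameter $\theta$ on $[0,T]$ under $L_T(\theta)\mP$. Consistency at $\theta_0$ and at $\theta$ gives $\mP(F_T)\to1$ and $\mE[L_T(\theta)1_{F_T}]\to0$. Thus $L_T(\theta)\to0$ in probability. But on $\{I_\infty(\theta)<\infty\}$ the integral $\int_0^T\Gamma_t(\theta)\dif W_t$ converges, so $L_T(\theta)$ has a positive limit. This event is therefore null.
\end{remark}

\section{The error of the numerical simulation}\label{sec4}

We return to general $d,m$ and fixed $T,\theta$. Assume:
\begin{enumerate}
\item[$(\mathbf H_1')$] $(\mathbf H_1)$ holds with $\kappa_1(x)=\kappa_2(x)=x$.
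\end{enumerate}

Let $(\xi^i,W^i)$, $1\le i\le N$, be independent copies of $(\xi,W)$, with $N\ge2$. The corresponding solutions $X^i$ of Eq.~\eqref{eq} are independent and have the same marginal laws $\mu_t$. For an integer $M\ge1$, put $h=T/M$ and $\eta(s)=h\lfloor s/h\rfloor$. The scheme is
\[
Y^i_t=\xi^i+\int_0^tb(\theta,Y^i_{\eta(s)\wedge\cdot},\mu^M_{\eta(s)})\,\dif s+\int_0^t\sigma(Y^i_{\eta(s)\wedge\cdot},\mu^M_{\eta(s)})\,\dif W^i_s,
\]
where $\mu^M_t=\frac1N\sum_j\delta_{Y^j_t}$. In \cite{lq} every particle is written as starting from $\xi$. This agrees with the above for constant $\xi$. For random $\xi$ it must be read as independent copies (Example \ref{ex3}).

Set $\gamma_N=N^{-1/2}$ if $d<4$, $\gamma_N=N^{-1/2}\log N$ if $d=4$, and $\gamma_N=N^{-2/d}$ if $d>4$. Like \cite{lq}, we use the following known bound \cite[Theorem 1]{fg}. If $p>4$ and $\nu$ is the empirical measure of $N$ independent samples from $\mu$, then
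\begin{equation}\label{fg}
\mE\mW_2^2(\mu,\nu)\le C(d,p)\Big(\int|x|^p\mu(\dif x)\Big)^{2/p}\gamma_N.
\end{equation}

The next bound implies that of \cite[Theorem 4.1]{lq}. The proof is the synchronous coupling of \cite{sz}, applied directly to $X^i$ and $Y^i$. It needs neither an intermediate particle system nor uniform moment bounds for the scheme.

\begin{theorem}\label{num}
If $(\mathbf H_1')$ holds and $\mE|\xi|^p<\infty$ for some $p>4$, then
\[
\max_{i\le N}\mE\|X^i-Y^i\|_T^2\le C\Big(\gamma_N+\frac TM\Big),
\]
with $C$ independent of $N$ and $M$.
\end{theorem}

\begin{proof}
By Theorem \ref{wp}, $\sup_{t\le T}\|\mu_t\|_{\lambda^2}<\infty$, so $X^i$ solves an equation with linear growth in the path. The standard Burkholder-Davis-Gundy estimates for such equations give
\[
\mE\|X^i\|_T^p\le C,\qquad \mE\sup_{\eta(s)\le r\le s}|X^i_r-X^i_{\eta(s)}|^2\le Ch.
\]
Let $e(t)=\max_i\mE\|X^i-Y^i\|_t^2$. It is finite, by linear growth and induction over the $M$ steps. The triangle inequality gives
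\[
\mE\|X^i_{s\wedge\cdot}-Y^i_{\eta(s)\wedge\cdot}\|_T^2\le Ch+2e(s).
\]
With $\nu_s=\frac1N\sum_j\delta_{X^j_s}$, this and \eqref{fg} give
\[
\mE\mW_2^2(\mu_s,\mu^M_{\eta(s)})\le2\mE\mW_2^2(\mu_s,\nu_s)+\frac2N\sum_j\mE|X^j_s-Y^j_{\eta(s)}|^2\le C(\gamma_N+h+e(s)).
\]
Subtracting the equations for $X^i$ and $Y^i$ as in \eqref{cont}, we find $e(t)\le C\int_0^t(\gamma_N+h+e(s))\dif s$. Gronwall's lemma finishes the proof.
\end{proof}

\section{Three examples}\label{sec5}

These examples explain the changes made to the statements of \cite{lq}. In all of them $d=m=1$ and $\sigma=1$.

\begin{example}[$(\mathbf H_1)$--$(\mathbf H_3)$ do not imply consistency]\label{ex1}
Transience is a known obstacle to drift estimation; see, for instance, \cite{lp}. Take $\Theta=[-1,1]$, $\theta_0=0$ and
\[
\dif X_t=\big(1+\theta e^{-X_t^2}\big)\dif t+\dif W_t,\qquad X_0=0.
\]
The drift is bounded, Lipschitz in the state, and continuous and strictly increasing in $\theta$. So $(\mathbf H_1)$--$(\mathbf H_3)$ hold. At the true value $X_t=t+W_t$, and
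\[
\log L_T(\theta)=\theta U_T-\frac{\theta^2}2A_T,\qquad U_T=\int_0^Te^{-X_t^2}\dif W_t,\qquad A_T=\int_0^Te^{-2X_t^2}\dif t.
\]
The only local maximizer is $\theta_T$, the point of $[-1,1]$ nearest to $U_T/A_T$. A Gaussian integral gives
\[
\mE A_\infty=\int_0^\infty(1+4t)^{-1/2}e^{-2t^2/(1+4t)}\dif t<\infty.
\]
Hence $U_T$ converges a.s. and in $L^2$, and $\mE U_\infty^2=\mE A_\infty>0$. On the event $\{U_\infty\ne0\}$, which has positive probability, $\theta_T$ has a nonzero limit. This disproves \cite[Theorem 3.1]{lq}. By Remark \ref{nec}, no other estimator is consistent in this model either.
\end{example}

\begin{example}[The logarithm is sharp]\label{ex2}
Take $\Theta=[-2,2]$, $\theta_0=0$, $\xi=0$ and
\[
b(\theta,w,\mu)=\frac\theta3r(\mu)^2+\big(\theta-1-r(\mu)\big)^+,\qquad r(\mu)=\Big(1+\int x^2\mu(\dif x)\Big)^{-1/4}.
\]
Since $r(\mu)$ is a bounded Lipschitz function of $\mW_2(\mu,\delta_0)$, conditions $(\mathbf H_1)$--$(\mathbf H_3)$ hold. So does $(\mathbf H_5)$, with $G=4/3$. At the true value $X=W$ and $r_t:=r(\mu_t)=(1+t)^{-1/4}$. Therefore
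\[
I_T(\theta)\ge\frac{\theta^2}9\log(1+T).
\]
Thus $(\mathbf H_4)$ holds, and the ratio in \eqref{log} has a positive lower limit for each $\theta\neq0$. We show that nevertheless $\limsup_T\theta_T\ge1$ a.s.

Put
\[
\ell_T(\theta)=\frac\theta3\int_0^Tr_t^2\,\dif W_t-\frac{\theta^2}{18}\log(1+T).
\]
The Wiener integral is a Brownian motion evaluated at time $\log(1+T)$, so it is a.s. $o(\log T)$. For $\theta\le1$ we have $\log L_T(\theta)=\ell_T(\theta)$, and hence
\begin{equation}\label{left}
\sup_{\theta\in[-2,1]}\log L_T(\theta)=o(\log T)\quad\text{a.s.}
\end{equation}
For $n\ge2$ define $t_n$ by $1+t_n=n^6(\log n)^2$, and set $f_n(t)=(r_{t_n}-r_t)1_{[t_n,t_{n+1}]}(t)$. We have $t_{n+1}-t_n\sim6t_n/n$, and $|r'_t|\sim\frac14t_n^{-5/4}$ uniformly on $[t_n,t_{n+1}]$. So
\[
v_n:=\int f_n^2\,\dif t\sim\frac1{16}t_n^{-5/2}\cdot\frac13\Big(\frac{6t_n}n\Big)^3\sim\frac92\log n.
\]
The variables $\chi_n=v_n^{-1/2}\int f_n\,\dif W$ are independent and standard normal. The series $\sum_n\mP(\chi_n\ge\sqrt{2\log n})$ diverges, since its terms are of order $1/(n\sqrt{\log n})$. Hence a.s. $\chi_n\ge\sqrt{2\log n}$ for infinitely many $n$.

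Let $u_n=1+r_{t_n}\in\Theta$. For $t\le t_{n+1}$ we have $\Gamma_t(u_n)=\frac13u_nr_t^2+f_n(t)$, so
\[
\log L_{t_{n+1}}(u_n)=\ell_{t_{n+1}}(u_n)+\sqrt{v_n}\,\chi_n-\frac{v_n}2-\frac{u_n}3\int r_t^2f_n(t)\,\dif t.
\]
The first term is $-(\frac13+o(1))\log n$. By the Cauchy-Schwarz inequality, the last integral is at most $\big(v_n\log\frac{1+t_{n+1}}{1+t_n}\big)^{1/2}$, which tends to zero. So a.s., for infinitely many $n$,
\[
\log L_{t_{n+1}}(u_n)\ge\Big(-\frac13+3-\frac94+o(1)\Big)\log n=\Big(\frac5{12}+o(1)\Big)\log n.
\]
By \eqref{left}, $\theta_{t_{n+1}}>1$ for all large such $n$. Thus \eqref{log} cannot be weakened to $(\mathbf H_4)$, or even to a positive lower limit of the ratio.
\end{example}

\begin{example}[A common random initial value]\label{ex3}
Let $b(\theta,w,\mu)=\int x\,\mu(\dif x)$, and let $\xi=\pm1$ with equal probabilities. Suppose that all $X^i$ and $Y^i$ start from this same variable $\xi$. Then $X^i=\xi+W^i$, while induction on $j$ gives $\mE[Y^i_{jh}\mid\xi]=(1+h)^j\xi$. By Jensen's inequality,
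\[
\mE|X^i_T-Y^i_T|^2\ge\big((1+h)^M-1\big)^2\ge T^2
\]
for all $N$ and $M$. So the independent initial values in Theorem \ref{num} cannot be replaced by a common one.
\end{example}

\end{document}
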